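\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piE}{\pi_{\mathrm{E}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Biased Critics and the Convergence of\\ Offline Non-Adversarial Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offline imitation learning methods such as ValueDice and O-NAIL train a critic on a loss that contains an expectation inside an exponential. In practice this expectation is replaced by one sample, and the resulting bias is regarded as a defect. We ask what the bias does to the iterates of O-NAIL, and find that it makes them converge. With the unbiased critic assumed in its published analysis, O-NAIL can diverge for every discount factor $\gamma>1/2$. With the single-sample critic, and with the stationary demonstrations and virtual initial states of ValueDice, it converges to the expert for every $\gamma>1/2$, from every fully supported policy and without a step size. Each iteration increases the likelihood of the demonstrations, and the error is eventually at least halved per iteration, whatever the horizon. No constant step size gives the unbiased critic such a rate. We determine exactly how much bias local stability requires: for $\gamma=0.99$, averaging three next actions instead of one can already destroy convergence. Finally, moving the episode resets inside the exponential as well yields a variant that halves a Kullback-Leibler error at every iteration, for any discount factor and initial state distribution.
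\end{abstract}

\section{Introduction}
Imitation learning is often posed as matching the agent's distribution over states and actions to that of an expert. When the agent cannot interact with its environment, the ratio of these distributions has to be inferred from the demonstrations alone. ValueDice \citep{Kostrikov2020} does so with a change of variables due to \citet{Nachum2019}, which turns the Donsker-Varadhan representation of the reverse Kullback-Leibler (KL) divergence into a loss for a Q-function. Offline non-adversarial imitation learning \citep[O-NAIL,][]{Arenz2020} uses the same critic in an unusual way. It trains the critic to convergence, multiplies the policy by $\exp(Q)$, and repeats. This update has no step size, and \citet{Arenz2020} obtained their best results with a thousand or more gradient steps for each of the two subproblems.

The critic that is analyzed differs from the critic that is trained. The loss contains the expected next Q-value inside an exponential, and the estimator of \citet{Kostrikov2020} substitutes one sampled next state and action. This is an instance of the double-sampling problem, which adds a variance term to squared Bellman residuals \citep{Baird1995}. Earlier work cancels such terms with an auxiliary function \citep{Dai2018,Nachum2019}, tolerates them on empirical grounds \citep{Kostrikov2020}, or takes them as a reason to use a different objective \citep{Sun2021,Chang2024}. For O-NAIL the bias matters in a particular way. Since the actor exponentiates the critic as it is, the scale of the critic \emph{is} the step size, and a variance penalty changes that scale. What, then, does O-NAIL do when it is run with the biased critic?

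We show that the bias stabilizes an otherwise unstable method. The bound from which O-NAIL was derived misses a factor $1/(1-\gamma)$, so the unbiased iteration can overshoot by a factor of the order of the horizon. One could shrink the step accordingly, but then the rate deteriorates with the horizon. The single-sample critic removes the overshoot without slowing the other directions by more than a constant factor. The reason is an exact identity: at a stationary point of the discounted single-sample loss, the \emph{undiscounted} loss is at most one, and the undiscounted loss bounds the change in the log-likelihood of the demonstrations.

To our knowledge, no convergence guarantee was available for an iteration driven by this biased loss. The closest study of the objective is by \citet{Li2022}. They prove that behavioral cloning is an optimum of ValueDice for $\gamma=0$, observe experimentally that ValueDice is closely related to behavioral cloning, and point out that $\gamma>0$ is technically difficult. The closest algorithms with guarantees are Q-REPS \citep{BasSerrano2021} and proximal point imitation learning \citep{Viano2022}. Their critics are designed so that the actor performs an exact proximal step, with the same temperature in the critic's soft value function and in the policy update. The loss studied here lacks this structure. It tilts next actions by $\exp(\gamma Q)$ and initial actions not at all, while the actor tilts by $\exp(Q)$.

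Our results are
\begin{itemize}
\item global and linear convergence of O-NAIL with the single-sample critic on stationary demonstrations, with constants that stay bounded as $\gamma\to1$ (Theorem~\ref{thm:global}),
\item a monotonic improvement guarantee that holds at every stationary point of a suitably parameterized critic, however inaccurate (Corollary~\ref{cor:param}),
\item the exact worst-case local rate for any number $n$ of sampled next actions, which shows that the method can fail as soon as $\gamma^2(1-1/n)>1/2$ (Theorems~\ref{thm:local} and~\ref{thm:unstable}), and
\item a variant with sampled resets that contracts globally by the factor $1/2$ (Theorem~\ref{thm:half}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and shows that the unbiased method can diverge. Section~\ref{sec:main} contains the convergence result and its converse. Section~\ref{sec:beyond} treats data that is not stationary, and Section~\ref{sec:discussion} discusses what the results do and do not explain. The longer proofs are in the appendix.

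\section{Preliminaries}
\label{sec:prelim}
We first describe O-NAIL as it was derived, and then the two modifications that \citet{Kostrikov2020} proposed for training its critic.

\subsection{Problem Formulation}
We consider a Markov decision process (MDP) with finitely many states, finite action sets $\mathcal{A}(s)$, dynamics $p(s'|s,a)$, initial distribution $p_0$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ induces the distribution $p^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^tp_t^\pi(s,a)$. The demonstrations are described by a distribution over transitions,
\begin{equation*}
q(s,a,s')=q(s)\,\piE(a|s)\,p(s'|s,a),
\end{equation*}
whose next-state marginal we denote by $q'$. The goal is to minimize $\KL(p^\pi(s,a)\|q(s,a))$. This divergence is infinite for policies that leave the support of $q$. We therefore keep only the states and actions in that support, so that $q_{\min}=\min_{s,a}q(s,a)>0$. Iterates always give positive probability to all actions in $\mathcal{A}(s)$.

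Unless stated otherwise the data is \emph{realizable}, that is, $q(s,a)=p^{\piE}(s,a)$ or, equivalently,
\begin{equation}
\label{eq:flow}
q(s)=(1-\gamma)p_0(s)+\gamma q'(s).
\end{equation}
We measure the error of a policy by its excess behavioral cloning loss and by its squared Hellinger distance to the expert,
\begin{equation*}
D(\pi)=\E_q\Big[\log\frac{\piE(a|s)}{\pi(a|s)}\Big],\qquad
H^2(\pi)=\sum_{s,a}q(s)\Big(\sqrt{\pi(a|s)}-\sqrt{\piE(a|s)}\Big)^2 .
\end{equation*}
If either tends to zero, then $\pi\to\piE$, and hence $\KL(p^\pi\|q)\to0$.

\subsection{Offline Non-Adversarial Imitation Learning}
Given the current policy $\pi$, the \emph{exact critic} minimizes
\begin{equation}
\label{eq:exact}
L_{\mathrm{exact}}(Q;\pi)=\E_{q(s,a)}\Big[\exp\big(\gamma P^\pi Q(s,a)-Q(s,a)\big)\Big]+(1-\gamma)\E_{p_0\pi}[Q].
\end{equation}
Here $P^\pi Q(s,a)=\sum_{s',a'}p(s'|s,a)\pi(a'|s')Q(s',a')$, and $p_0\pi$ is the distribution $p_0(s)\pi(a|s)$. The minimizer is the Q-function of $\pi$ for the reward $\log(q/p^\pi)$ (see Appendix~\ref{app:exist}). The actor loss of \citet{Arenz2020} is, up to a constant, the divergence $\E_{q(s)}[\KL(\,\cdot\,\|\pi^+(\cdot|s))]$ to the policy
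\begin{equation}
\label{eq:actor}
\pi^+(a|s)=\frac{\pi(a|s)\exp Q(s,a)}{N(s)},\qquad N(s)=\sum_a\pi(a|s)\exp Q(s,a),
\end{equation}
so a fully optimized actor returns $\pi^+$.

The original critic loss takes the logarithm of the first expectation in Equation~\ref{eq:exact}. That version equals $\min_{c\in\mathbb{R}}L_{\mathrm{exact}}(Q+c;\pi)-1$. Its minimizers thus differ from ours by constants, which do not affect $\pi^+$. The same holds for the sampled losses of Section~\ref{sec:sampled}.

\subsubsection{Interlude: A Missing Horizon Factor}
\citet{Arenz2020} justify the update by their Lemma~1, according to which any improvement of
\begin{equation*}
J_{\tilde\pi}(\pi)=\E_{p^\pi}\Big[\log\frac{q(s,a)}{p^{\tilde\pi}(s,a)}-\log\frac{\pi(a|s)}{\tilde\pi(a|s)}\Big]
\end{equation*}
over $J_{\tilde\pi}(\tilde\pi)$ decreases the reverse KL divergence. However, the chain rule gives
\begin{equation*}
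J_{\tilde\pi}(\pi)=-\KL\big(p^\pi(s,a)\|q(s,a)\big)+\KL\big(p^\pi(s)\|p^{\tilde\pi}(s)\big),
\end{equation*}
so $J_{\tilde\pi}$ bounds the negated divergence from above rather than from below. The discrepancy arises where the KL divergence between trajectory distributions is expanded over time steps, with weights $(1-\gamma)\gamma^t$ in place of $\gamma^t$. Restoring the factor would replace $Q$ by $(1-\gamma)Q$ in Equation~\ref{eq:actor}. Without it, their Theorems~1 and~2 do not hold as stated.

\begin{proposition}
\label{prop:fork}
For every $\gamma>1/2$ there is a deterministic MDP with three states and realizable data on which O-NAIL with the exact critic, started at any policy other than $\piE$, increases $\KL(p^\pi\|q)$ at every iteration and does not converge.
\begin{proof}
The initial state $s_0$ has two actions, which lead to two different absorbing states with one action each. The expert chooses uniformly. Along branch $a$ we have $p^\pi/q=2\pi(a|s_0)$, and therefore $Q(s_0,a)=-\log(2\pi(a|s_0))/(1-\gamma)$. The logit $\ell=\log(\pi(1|s_0)/\pi(2|s_0))$ is mapped to $-\frac{\gamma}{1-\gamma}\ell$. It alternates in sign and grows in magnitude. The objective equals $\KL(\pi(\cdot|s_0)\|\piE(\cdot|s_0))$, which is strictly increasing in $|\ell|$.
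\end{proof}
\end{proposition}

\subsection{Sampled Critics and Virtual Initial States}
\label{sec:sampled}
Draw $(s,a,s')\sim q$ and then independent actions $a'_1,\dots,a'_n\sim\pi(\cdot|s')$. For a function $Q$ write $\bar Q'=\frac1n\sum_jQ(s',a'_j)$, and for $n=\infty$ let $\bar Q'=\sum_{a'}\pi(a'|s')Q(s',a')$. The \emph{$n$-sample critic} minimizes
\begin{equation}
\label{eq:sampled}
L_n(Q;\pi)=\E\Big[\exp\big(\gamma\bar Q'-Q(s,a)\big)\Big]+(1-\gamma)\E_{p_0\pi}[Q].
\end{equation}
The case $n=1$ is the large-batch limit of the estimator of \citet[Section~5.1]{Kostrikov2020}, which is the biased estimate that \citet{Arenz2020} refer to. Sampling more actions is cheap and looks like an improvement. For deterministic dynamics, $L_\infty=L_{\mathrm{exact}}$. Algorithm~\ref{alg:onail} summarizes the iteration, which is well defined by the following lemma.

\begin{algorithm}[t]
\caption{O-NAIL with an $n$-sample critic}
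\label{alg:onail}
\begin{algorithmic}[1]
\Require Transitions $q(s,a,s')$, initial states $p_0$, initial policy $\pi^{(0)}$
\For{$i=0,1,2,\dots$}
\State $Q^{(i)}\gets\argmin_Q L_n(Q;\pi^{(i)})$ \Comment{critic, Eq.~\ref{eq:sampled}}
\State $\pi^{(i+1)}(a|s)\propto\pi^{(i)}(a|s)\exp Q^{(i)}(s,a)$ \Comment{actor, Eq.~\ref{eq:actor}}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:exist}
Suppose that every state can be reached from the support of $p_0$, as is the case for realizable data. Then $L_n(\cdot\,;\pi)$ has a positive definite Hessian and a unique minimizer, which depends real-analytically on $\pi$, $q$ and $p_0$.
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}
\end{lemma}

The second modification concerns $p_0$. \citet[Section~5.3]{Kostrikov2020} use every demonstrated state as a \emph{virtual initial state}. When transitions are drawn uniformly from complete trajectories, the distributions of $s_0$, $s$ and $s'$ then differ only through the end points of the trajectories. We call the data \emph{stationary} if
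\begin{equation}
\label{eq:stationary}
p_0(s)=q(s)=q'(s)\quad\text{for all } s.
\end{equation}
Stationary data is realizable. We assume nothing about mixing, and the dynamics may be stochastic. The end points are treated in Section~\ref{sec:finite}.

\section{Convergence with a Single-Sample Critic}
\label{sec:main}
In Sections~\ref{sec:identity} and~\ref{sec:iterate} the data is stationary, $n=1$ and $1/2<\gamma<1$. Let
\begin{equation*}
\mu(s,a,s',a')=q(s,a,s')\,\pi(a'|s'),
\end{equation*}
and for any function $\varphi$ abbreviate $\varphi(s,a)$ by $\varphi$ and $\varphi(s',a')$ by $\varphi'$. Because $p_0=q'$, the pair $(s',a')$ has distribution $p_0\pi$. The critic loss thus becomes a single expectation,
\begin{equation*}
L_1(Q;\pi)=\E_\mu\big[w+(1-\gamma)Q'\big],\qquad w=\exp(\gamma Q'-Q).
\end{equation*}
We say that $Q$ is \emph{critical along} $\varphi$ if the derivative of this loss in the direction $\varphi$ vanishes, that is,
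\begin{equation}
\label{eq:foc}
\E_\mu[w\varphi]=\gamma\,\E_\mu[w\varphi']+(1-\gamma)\,\E_\mu[\varphi'].
\end{equation}
The minimizer is critical along all directions.

\subsection{A Bound on the Behavioral Cloning Loss}
\label{sec:identity}
Instead of the reverse KL divergence we track $D$. For any $Q$, the equality $q=q'$ allows us to evaluate the normalizer of Equation~\ref{eq:actor} at the next state. With Jensen's inequality we get
\begin{equation}
\label{eq:jensen}
\begin{aligned}
D(\pi^+)-D(\pi)&=\E_q\big[\log N(s)-Q(s,a)\big]=\E_q\big[\log N(s')-Q(s,a)\big]\\
&\le\log\E_\mu\big[\exp(Q'-Q)\big].
\end{aligned}
\end{equation}
The last expectation is the critic loss with the discount factor set to one. It is not the quantity that the critic minimizes, and the difference is not negligible for $\gamma$ near one, since $Q$ can be of order $1/(1-\gamma)$. Nevertheless, two of the conditions in Equation~\ref{eq:foc} suffice to show that it is at most one. Define
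\begin{equation*}
c_\gamma=\max\Big\{3,\frac{2\gamma}{2\gamma-1}\Big\},
\end{equation*}
and note that $c_\gamma=3$ for all $\gamma\ge3/4$.

\begin{lemma}
\label{lem:identity}
Let $Q$ be critical along the constant function and along $\exp(2(1-\gamma)Q)$. Put $u=\exp(Q'-Q)$, $g=\exp((1-\gamma)Q')$ and $\theta=2\gamma-1$. Then
\begin{equation}
\label{eq:identity}
1-\E_\mu[u]=\E_\mu\Big[\tfrac12(1+w)(g-1)^2+g\,\frac{\theta u+1-\theta-u^\theta}{1-\theta}\Big],
\end{equation}
and both terms on the right are nonnegative. Moreover,
\begin{equation}
\label{eq:descent}
D(\pi^+)\le D(\pi)-\frac{1}{c_\gamma}\E_\mu\big[(\sqrt w-1)^2\big].
\end{equation}
\begin{proof}
See Appendix~\ref{app:identity}. The second term in Equation~\ref{eq:identity} is the gap between $u^\theta$ and its tangent at $u=1$. The condition $\gamma>1/2$ enters because it makes $u^\theta$ strictly concave.
\end{proof}
\end{lemma}

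\subsection{Iterating the Bound}
\label{sec:iterate}
The weight $w$ can only be close to one if the policy is close to the expert. This gives our main result.

\begin{theorem}
\label{thm:global}
Let the data be stationary and $1/2<\gamma<1$. Run Algorithm~\ref{alg:onail} with $n=1$ from any fully supported policy, and let $D_i=D(\pi^{(i)})$. Then $\pi^{(i)}\to\piE$, and:
\begin{enumerate}
\item[(a)] For all $i$ we have $D_{i+1}\le D_i-H^2(\pi^{(i)})/(4c_\gamma)$. Hence $\sum_{i\ge0}H^2(\pi^{(i)})\le4c_\gamma D_0$.
\item[(b)] For all $i$ we have $\displaystyle D_i\le D_0\exp\Big(\frac{D_0}{4q_{\min}}-\frac{i}{16c_\gamma}\Big)$.
\item[(c)] For all sufficiently large $i$ we have $D_{i+1}\le D_i/4$.
\end{enumerate}
\begin{proof}
See Appendix~\ref{app:global}. Parts (a) and (b) follow from Lemma~\ref{lem:identity}. Part (c) also uses the linearization in Theorem~\ref{thm:local} below.
\end{proof}
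\end{theorem}

For $\gamma\ge3/4$ none of these bounds involves the discount factor or the dynamics. In particular, from the uniform policy, the squared Hellinger errors of \emph{all} iterates sum to at most $12\log\max_s|\mathcal{A}(s)|$, for any number of states and any horizon.

Guarantees for adversarial and non-adversarial methods commonly assume an optimal discriminator. Lemma~\ref{lem:identity} needs only two scalar equations, and these can be built into the output layer of a network.

\begin{corollary}
\label{cor:param}
In the setting of Theorem~\ref{thm:global}, parameterize the critic as
\begin{equation*}
Q=-\frac{1}{2(1-\gamma)}\log\big(\mathbf{v}^\top\mathbf{f}_{\boldsymbol\omega}(s,a)+b\big),
\end{equation*}
where $\mathbf{f}_{\boldsymbol\omega}$ is any differentiable feature map and the argument of the logarithm is positive. Suppose that the gradient of $L_1$ with respect to $(\mathbf{v},b,\boldsymbol\omega)$ vanishes. Then, for every $\varphi$ with $\|\varphi\|_\infty\le1$ in the span of the partial derivatives of $Q$,
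\begin{equation*}
D(\pi^+)\le D(\pi)-\frac{1}{16c_\gamma}\Big(\E_{q(s)\piE(a|s)}[\varphi]-\E_{q(s)\pi(a|s)}[\varphi]\Big)^2 .
\end{equation*}
The bound remains valid if the actor loss is minimized over a closed convex set of policies that contains $\piE$.
\begin{proof}
The derivative of $Q$ with respect to $b$ is a nonzero multiple of $\exp(2(1-\gamma)Q)$, and scaling $(\mathbf{v},b)$ adds a constant to $Q$. Hence Lemma~\ref{lem:identity} applies, and $\E_\mu[w]=1$. By Equation~\ref{eq:foc} and the Cauchy-Schwarz inequality,
\begin{equation*}
\big|\E_\mu[\varphi-\varphi']\big|=\big|\E_\mu[(1-w)(\varphi-\gamma\varphi')]\big|\le2\,\E_\mu|w-1|\le4\,\E_\mu\big[(\sqrt w-1)^2\big]^{1/2}.
\end{equation*}
Inserting this into Equation~\ref{eq:descent} gives the bound. A restricted actor $\hat\pi$ is the I-projection of $q(s)\pi^+(a|s)$ onto a closed convex set that contains $q(s)\piE(a|s)$. The Pythagorean inequality of \citet{Csiszar1975} gives $D(\pi^+)\ge D(\hat\pi)+\E_{q(s)}[\KL(\hat\pi\|\pi^+)]\ge D(\hat\pi)$.
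\end{proof}
\end{corollary}

A weak critic of this form may thus stall the method, but it cannot increase $D$.

\subsection{Reducing the Bias}
\label{sec:reduce}
We now show that Theorem~\ref{thm:global} depends on the bias. Let $\gamma\in(0,1)$ and $n\in\{1,2,\dots,\infty\}$ be arbitrary. Equip functions of $(s,a)$ with the inner product of $L^2(q)$, and let $\mathcal{C}$ be the subspace of functions with mean zero under $\piE(\cdot|s)$ in every state. Every fully supported policy can be written as $\pi_\delta\propto\piE\exp(\delta)$ for a unique $\delta\in\mathcal{C}$. One iteration of Algorithm~\ref{alg:onail} is then a real-analytic map $F:\mathcal{C}\to\mathcal{C}$. Finally, let
\begin{equation*}
\alpha=\max_s\frac{(1-\gamma)p_0(s)}{q(s)}\in(0,1]
\end{equation*}
be the largest share of the visits to a state that is due to the start of an episode.

\begin{theorem}
\label{thm:local}
For realizable data, $F(0)=0$ and the Jacobian of $F$ at $0$ is $I-S^{-1}$, where $S$ is a self-adjoint operator on $\mathcal{C}$ with eigenvalues in
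\begin{equation}
\label{eq:specgeneral}
\Big[\,1-\gamma+\frac{\gamma(1-\alpha)}{n},\;1+\frac{\gamma}{n}\,\Big].
\end{equation}
For stationary data the eigenvalues of $S$ lie in
\begin{equation}
\label{eq:specstationary}
\Big[\,1-\gamma^2+\frac{\gamma^2}{n},\;1+\frac{\gamma^2}{n}\,\Big].
\end{equation}
\begin{proof}
See Appendix~\ref{app:local}. The terms in $1/n$ come from the variance of $\bar Q'$. For stationary data this variance is $1/n$ times the squared norm of the advantage function, so it adds $(\gamma^2/n)I$ to $S$.
\end{proof}
\end{theorem}

For stationary data and $n=1$, the variance raises the lower end of the interval from $1-\gamma^2$ to exactly one. The Jacobian then has its spectrum in $[0,\gamma^2/(1+\gamma^2)]$: no direction overshoots, and every direction contracts by a factor below $1/2$. Both ends of the interval are attained in one small example.

\begin{theorem}
\label{thm:unstable}
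Consider the deterministic MDP with states $s\in\{-1,1\}$, actions $a\in\{-1,1\}$ and next state $s'=as$, the expert $\piE(a|s)=(1+\gamma a)/2$, and uniform $p_0=q$. This data is stationary, and the eigenvalues of $S$ are the two end points of Interval~\ref{eq:specstationary}. If
\begin{equation*}
\gamma^2\Big(1-\frac1n\Big)>\frac12,
\end{equation*}
then the initial policies from which Algorithm~\ref{alg:onail} converges to $\piE$ form a set of Lebesgue measure zero. Conversely, if $\gamma^2(1-1/n)<1/2$, then $\piE$ is locally attracting for every MDP with stationary data.
\begin{proof}
See Appendix~\ref{app:unstable}.
\end{proof}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
sampled next actions $n$ & $1$ & $2$ & $3$ & $10$ & $\infty$\\
\midrule
worst-case spectral radius & $0.495$ & $0.961$ & $1.885$ & $7.48$ & $49.25$\\
\bottomrule
\end{tabular}
\caption{The largest spectral radius of the Jacobian over all MDPs with stationary data at $\gamma=0.99$, evaluated from Theorems~\ref{thm:local} and~\ref{thm:unstable}. Above one, the expert is an unstable fixed point.}
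\label{tab:radius}
\end{table}

Table~\ref{tab:radius} illustrates the result. Three samples can cause failure for $\gamma>\sqrt3/2$, and the exact critic can fail for $\gamma>1/\sqrt2$. Virtual initial states alone are therefore not sufficient. Neither is the bias alone: in the MDP of Proposition~\ref{prop:fork} the next actions are deterministic, so all losses $L_n$ coincide with the exact one. That MDP has $\alpha=1$. By Interval~\ref{eq:specgeneral}, the single-sample method is locally convergent whenever $\gamma\alpha<1/2$, also with the true initial distribution.

Tuning a step size cannot replace the bias. If the exact critic is multiplied by a constant $\eta$ in the example of Theorem~\ref{thm:unstable}, the Jacobian has the eigenvalues $1-\eta$ and $1-\eta/(1-\gamma^2)$. Its spectral radius is therefore at least
\begin{equation*}
\min_\eta\max\Big\{|1-\eta|,\Big|1-\frac{\eta}{1-\gamma^2}\Big|\Big\}=\frac{\gamma^2}{2-\gamma^2}\ge1-4(1-\gamma).
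\end{equation*}
As $\gamma\to1$, the linearized iteration needs on the order of $1/(1-\gamma)$ steps for the worst-case contraction that the single-sample critic achieves in one.

\section{Beyond Stationary Demonstrations}
\label{sec:beyond}
We first show that Theorem~\ref{thm:global} is robust to small violations of stationarity, and then modify the critic so that stationarity is no longer needed.

\subsection{Finite Demonstrations}
\label{sec:finite}
Algorithm~\ref{alg:onail} depends on the MDP only through $q$ and $p_0$. If the first state of each demonstrated trajectory is declared to be the successor of its last state-action pair, the empirical distribution with virtual initial states satisfies Equation~\ref{eq:stationary} exactly. Theorem~\ref{thm:global} then applies with $\piE$ replaced by the empirical action frequencies. For data that is close to stationary, this preprocessing is unnecessary.

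\begin{corollary}
\label{cor:robust}
Let $(q,p_0)$ be stationary, let $1/2<\gamma<1$, and let $K$ be a compact set of fully supported policies. There are $\varepsilon_0,C>0$ such that the following holds for all data $(\hat q,\hat p_0)$ at $\ell_1$-distance $\varepsilon\le\varepsilon_0$ from $(q,p_0)$, realizable or not. From every policy in $K$, Algorithm~\ref{alg:onail} with $n=1$ converges to the same policy $\pi_{\hat\delta}$, where $\|\hat\delta\|\le C\varepsilon$, and the distance to $\hat\delta$ is eventually at least halved at each iteration.
\begin{proof}
Let $\hat F$ be the iteration map for the perturbed data. By Lemma~\ref{lem:exist} it is jointly smooth in $\delta$ and the data. By Theorem~\ref{thm:local}, the Jacobian of $F$ at $0$ has norm below $1/2$. Hence there is a closed ball around $0$, of radius $R>0$, on which $\hat F$ is $\frac12$-Lipschitz for all small $\varepsilon$. Since $\|\hat F(0)\|=O(\varepsilon)$, the map $\hat F$ sends this ball into itself for small $\varepsilon$, and its unique fixed point there satisfies $\|\hat\delta\|\le2\|\hat F(0)\|$. By Theorem~\ref{thm:global}(b), some fixed iterate of $F$ maps $K$ into the ball of radius $R/2$. By uniform continuity, the same iterate of $\hat F$ maps $K$ into the ball of radius $R$ for small $\varepsilon$.
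\end{proof}
\end{corollary}

\subsection{Sampling the Resets}
\citet{Arenz2020} interpret discounting as a reset to $p_0$ that occurs with probability $1-\gamma$. The loss $L_1$ samples the next state and action but still averages over this event. Sampling it too gives
\begin{equation}
\label{eq:reset}
L_{\mathrm{reset}}(Q;\pi)=\gamma\,\E\big[e^{Q(s',a')-Q(s,a)}\big]+(1-\gamma)\,\E\big[e^{Q(s_0,a_0)-Q(s,a)}\big],
\end{equation}
where $(s_0,a_0)\sim p_0\pi$ is independent of $(s,a)\sim q$. This loss uses the same samples as $L_1$. It is the undiscounted single-sample loss for the transitions
\begin{equation}
\label{eq:m}
m(s,a,s')=q(s,a)\big(\gamma p(s'|s,a)+(1-\gamma)p_0(s')\big).
\end{equation}
Without a discount factor, critic and actor tilt the policy by the same amount, as they do by design in Q-REPS \citep{BasSerrano2021}. The critic then solves a matrix balancing problem \citep{Eaves1985}, and the iteration becomes an alternating KL minimization in the sense of \citet{Csiszar1984}. It also contracts, for the simple reason that a transition contains two actions.

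We state this for a general distribution $m(s,a,s')$ with $m(s,a)>0$. We only assume that, whenever $m(s,a,s')>0$, the state $s$ can be reached from $s'$ along transitions in the support of $m$. Call a distribution over transitions \emph{balanced} if $s$ and $s'$ have the same marginal. Let $m^\star$ minimize $\KL(\cdot\|m)$ among balanced distributions, let $\pi^\star(a|s)=m^\star(a|s)$, and put $D^\star(\pi)=\E_{m^\star}[\log(\pi^\star(a|s)/\pi(a|s))]$.

\begin{theorem}
\label{thm:half}
The loss $\E_{m(s,a,s')\pi(a'|s')}[\exp(Q'-Q)]$ attains its minimum. For any minimizer $Q$, there is a balanced distribution $d^+$, supported within the support of $m$ and with $d^+(a|s)=\pi^+(a|s)$, such that
\begin{equation*}
2D^\star(\pi^+)+\big(\KL(d^+\|m)-\KL(m^\star\|m)\big)\le D^\star(\pi).
\end{equation*}
In particular, for realizable data with any $p_0$ and any $\gamma\in(0,1)$, O-NAIL with the critic loss $L_{\mathrm{reset}}$ satisfies
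\begin{equation*}
D(\pi^{(i)})\le2^{-i}D(\pi^{(0)}).
\end{equation*}
The one-step factor $1/2$ cannot be improved.
\begin{proof}
See Appendix~\ref{app:half}.
\end{proof}
\end{theorem}

The first part also covers targets that no policy can match. Suppose that the dynamics are deterministic and strongly connected, and let $m=q(s,a)p(s'|s,a)$ for an arbitrary positive $q(s,a)$. The balanced distributions supported on the transitions of $m$ are then exactly the invariant distributions of policies, and $d^+$ is that of $\pi^+$. The reverse KL divergence from the invariant distribution of $\pi^{(i+1)}$ to $q$ is thus within $2^{-i}D^\star(\pi^{(0)})$ of its global minimum.

\section{Discussion}
\label{sec:discussion}
O-NAIL was proposed as a method that needs no small policy updates. We found that this property can fail for the algorithm that was analyzed, and that it holds once the critic is trained with the two shortcuts of ValueDice. The quantity that decreases at each iteration is then the behavioral cloning loss. Two practical suggestions follow. The critic should not be debiased unless the actor's step is reduced as well. If the true initial distribution has to be used, the resets should be moved inside the exponential.

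\subsection{Limitations and Future Work}
Our results concern optimization. With realizable data the limit is the behavioral cloning solution, which in a finite MDP can be computed directly, so we claim no statistical advantage over it. This agrees with the findings of \citet{Li2022}. We also work with expected losses, which ignores mini-batch noise and the separate bias from taking the logarithm of a mini-batch average.

We have not run experiments, and our theorems do not cover those of \citet{Arenz2020}. Their Gaussian network policies do not form a convex set, and their paper does not say whether virtual initial states were used. Table~\ref{tab:radius} does suggest a direct test, namely to increase the number of sampled next actions while keeping everything else fixed.

Finally, for the loss $L_1$ we prove only local convergence when $\gamma\le1/2$ or when the data is far from stationary, in both cases under the condition $\gamma\alpha<1/2$. Whether this condition implies global convergence remains open.

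\appendix
\section{Proof for Lemma~\ref{lem:exist}}
\label{app:exist}
The linear map $Q\mapsto r=Q-\gamma P^\pi Q$ is invertible, and telescoping gives $(1-\gamma)\E_{p_0\pi}[Q]=\E_{p^\pi}[r]$. Since $\E[\bar Q'\,|\,s,a]=P^\pi Q(s,a)$, Jensen's inequality yields
\begin{equation*}
L_n(Q;\pi)\ge L_{\mathrm{exact}}(Q;\pi)=\sum_{s,a}\Big(q(s,a)e^{-r(s,a)}+p^\pi(s,a)\,r(s,a)\Big).
\end{equation*}
All states are reachable and $\pi$ is positive, so $p^\pi(s,a)>0$. Each summand therefore tends to infinity as $|r(s,a)|\to\infty$, and it is minimal at $r=\log(q/p^\pi)$. This identifies the exact critic and shows that $L_n$ has a minimizer.

The second derivative of $L_n$ in a direction $\varphi$ is $\E[e^{\gamma\bar Q'-Q}(\gamma\bar\varphi'-\varphi)^2]$. If it vanishes, then $\varphi=\gamma\bar\varphi'$ almost surely. Taking conditional expectations gives $\varphi=\gamma P^\pi\varphi$, and so $\varphi=0$. Hence the Hessian is positive definite and the minimizer is unique. The gradient of $L_n$ is real-analytic in $(Q,\pi,q,p_0)$, so the last claim follows from the analytic implicit function theorem. \qed

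\section{Proof for Lemma~\ref{lem:identity}}
\label{app:identity}
\paragraph{The identity.}
Note that $u=wg$, $\theta\in(0,1)$ and $1-\theta=2(1-\gamma)$. Write $k(u)=(\theta u+1-\theta-u^\theta)/(1-\theta)$. Equation~\ref{eq:foc} with $\varphi=1$ gives $\E_\mu[w]=1$. For $\varphi=\exp(2(1-\gamma)Q)$ we have $\varphi'=g^2$ and $\varphi=g^2u^{\theta-1}$. Thus $w\varphi'=gu$ and $w\varphi=gu^\theta$, and Equation~\ref{eq:foc} reads
\begin{equation*}
\E_\mu[gu^\theta]=\gamma\,\E_\mu[gu]+(1-\gamma)\,\E_\mu[g^2].
\end{equation*}
Substituting this into the definition of $k$, we obtain
\begin{equation*}
\E_\mu[g\,k(u)]=\frac{\E_\mu\big[(\gamma-1)gu+2(1-\gamma)g-(1-\gamma)g^2\big]}{2(1-\gamma)}=\E_\mu\Big[g-\frac{gu}{2}-\frac{g^2}{2}\Big].
\end{equation*}
On the other hand, using $u=wg$,
\begin{equation*}
\tfrac12(1+w)(g-1)^2=\frac{g^2}{2}-g+\frac12+\frac{gu}{2}-u+\frac w2 .
\end{equation*}
The two expectations add up to $\frac12+\frac12\E_\mu[w]-\E_\mu[u]=1-\E_\mu[u]$. This proves Equation~\ref{eq:identity}.

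\paragraph{The inequality.}
By the weighted inequality of arithmetic and geometric means,
\begin{equation*}
u^\theta\le
\begin{cases}
2(1-\theta)\sqrt u+(2\theta-1)u,&\theta\ge1/2,\\
2\theta\sqrt u+1-2\theta,&\theta\le1/2.
\end{cases}
\end{equation*}
In both cases it follows that
\begin{equation*}
k(u)\ge\kappa(\sqrt u-1)^2\ge0,\qquad\kappa=\min\Big\{1,\frac{\theta}{1-\theta}\Big\}.
\end{equation*}
Next, since $\sqrt{gu}=g\sqrt w$, we can write $\sqrt w-1=X+Y$ with
\begin{equation*}
X=\sqrt g\,(\sqrt u-1),\qquad Y=(1-g)\Big(\sqrt w-\frac{1}{1+\sqrt g}\Big).
\end{equation*}
The last bracket is a difference of two nonnegative numbers, the second of which is at most one. Its square is thus at most $w+1$. The Cauchy-Schwarz inequality now gives
\begin{equation*}
(\sqrt w-1)^2\le\Big(\frac1\kappa+2\Big)\Big(\kappa X^2+\frac{Y^2}{2}\Big)\le c_\gamma\Big(g\,k(u)+\tfrac12(1+w)(g-1)^2\Big),
\end{equation*}
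where we used $2+1/\kappa=c_\gamma$. Taking expectations and applying Equation~\ref{eq:identity}, we find $\E_\mu[(\sqrt w-1)^2]\le c_\gamma(1-\E_\mu[u])$. By Equation~\ref{eq:jensen},
\begin{equation*}
D(\pi^+)-D(\pi)\le\log\E_\mu[u]\le\E_\mu[u]-1\le-\frac{1}{c_\gamma}\E_\mu\big[(\sqrt w-1)^2\big].
\end{equation*}
\qed

\section{Proof for Theorem~\ref{thm:global}}
\label{app:global}
\paragraph{Part (a).}
Let $Q$ minimize $L_1(\cdot\,;\pi)$. Since $\E_\mu[w]=1$, the measure $\rho=w\mu$ is a probability distribution. Denote the marginals of $(s,a)$ and of $(s',a')$ by the subscripts $1$ and $2$, so that $\mu_1=q(s)\piE(a|s)$ and $\mu_2=q(s)\pi(a|s)$. Equation~\ref{eq:foc} holds for all $\varphi$, which means that
\begin{equation*}
\rho_1=\gamma\rho_2+(1-\gamma)\mu_2 .
\end{equation*}
Let $h(\nu,\tilde\nu)=\|\sqrt\nu-\sqrt{\tilde\nu}\|_2$ be the Hellinger distance. It does not increase under marginalization, and its square is convex in each argument. Therefore $h(\mu_1,\rho_1)\le h(\mu,\rho)$ and $h^2(\rho_1,\mu_2)\le\gamma h^2(\rho_2,\mu_2)\le h^2(\rho,\mu)$. The triangle inequality yields
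\begin{equation*}
H^2(\pi)=h^2(\mu_1,\mu_2)\le4h^2(\rho,\mu)=4\,\E_\mu\big[(\sqrt w-1)^2\big].
\end{equation*}
Together with Equation~\ref{eq:descent} this proves the one-step bound. Summing over $i$ gives the second claim, and hence $\pi^{(i)}\to\piE$.

\paragraph{Part (b).}
For a policy $\pi$ define the functions $y=\sqrt{\pi/\piE}$, $\psi=y^2-1-2\log y\ge0$ and $\chi=(y-1)^2$. Since $\E_q[y^2]=1$, we have $D(\pi)=\E_q[\psi]$ and $H^2(\pi)=\E_q[\chi]$. From $-\log y\le1/y-1$ we get
\begin{equation*}
\psi\le y^2-3+\frac2y=\chi\,\frac{y+2}{y}.
\end{equation*}
Moreover $1-\chi=y(2-y)$. For $y\le2$ this gives $\psi(1-\chi)\le\chi(4-y^2)\le4\chi$, and for $y>2$ we have $\psi(1-\chi)\le0$. Thus $\psi\le\chi(4+\psi)$ everywhere. As $\psi\le D(\pi)/q_{\min}$ pointwise, it follows that
\begin{equation*}
D(\pi)\le H^2(\pi)\Big(4+\frac{D(\pi)}{q_{\min}}\Big).
\end{equation*}
We may assume $D_i>0$, so that $D_j>0$ for all $j\le i$. For $j<i$, part (a) then implies
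\begin{equation*}
\frac{1}{4c_\gamma}\le(D_j-D_{j+1})\Big(\frac{4}{D_j}+\frac{1}{q_{\min}}\Big)\le4\log\frac{D_j}{D_{j+1}}+\frac{D_j-D_{j+1}}{q_{\min}} .
\end{equation*}
Summing over $j<i$ gives $i/(4c_\gamma)\le4\log(D_0/D_i)+D_0/q_{\min}$, which is the claim.

\paragraph{Part (c).}
By Theorem~\ref{thm:local}, whose proof does not use the present theorem, the Jacobian of $F$ at $0$ is self-adjoint with norm at most $\lambda=\gamma^2/(1+\gamma^2)<1/2$. Hence $\|F(\delta)\|\le(\lambda+o(1))\|\delta\|$ as $\delta\to0$. Since $D(\pi_\delta)=\frac12\|\delta\|^2+O(\|\delta\|^3)$ and the iterates converge to $\piE$, we obtain $D_{i+1}\le(\lambda^2+o(1))D_i$, where $\lambda^2<1/4$. \qed

\section{Proof for Theorem~\ref{thm:local}}
\label{app:local}
\paragraph{The Jacobian.}
Let $Q_\delta$ be the $n$-sample critic for $\pi_\delta$. Then $F(\delta)=\delta+\Pi Q_\delta$, where $\Pi$ is the orthogonal projection onto $\mathcal{C}$. The orthogonal complement of $\mathcal{C}$ consists of the functions of the state alone. The critic is the unique $Q$ that satisfies
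\begin{equation}
\label{eq:focn}
\E\big[e^{\gamma\bar Q'-Q}(\gamma\bar\varphi'-\varphi)\big]+(1-\gamma)\E_{p_0\pi_\delta}[\varphi]=0\quad\text{for all }\varphi,
\end{equation}
where the next actions are drawn from $\pi_\delta$. At $Q=0$, Equation~\ref{eq:flow} shows that the left side equals
\begin{equation*}
\sum_{s,a}q(s)\big(\pi_\delta(a|s)-\piE(a|s)\big)\varphi(s,a)=\langle\delta,\varphi\rangle+O(\|\delta\|^2).
\end{equation*}
In particular $Q_0=0$ and $F(0)=0$. Let $B$ be the Hessian of $L_n(\cdot\,;\piE)$ at $Q=0$, regarded as a positive definite operator on $L^2(q)$, so that $\langle\varphi,B\varphi\rangle=\E[(\varphi-\gamma\bar\varphi')^2]$. Differentiating Equation~\ref{eq:focn} gives $Q_\delta=-B^{-1}\delta+O(\|\delta\|^2)$. By block inversion, the restriction of $\Pi B^{-1}$ to $\mathcal{C}$ is the inverse of the Schur complement $S$ defined by
\begin{equation*}
\langle A,SA\rangle=\min_V\,\langle A+V,B(A+V)\rangle,\qquad A\in\mathcal{C},
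\end{equation*}
where $V$ ranges over functions of the state. The Jacobian is therefore $I-S^{-1}$.

Given $(s,a,s')$, the average $\bar A'$ has mean zero and variance $\frac1n\sum_{a'}\piE(a'|s')A(s',a')^2$. Writing $V'=V(s')$, we obtain
\begin{equation}
\label{eq:schur}
\langle A,SA\rangle=\min_V\E_q\big[(A+V-\gamma V')^2\big]+\frac{\gamma^2}{n}\E_{q'\piE}[A^2].
\end{equation}
The choice $V=0$ shows that the minimum is at most $\|A\|^2$. For the lower bounds, let $\varphi=A+V$ and note that $\|\varphi\|^2-\|V\|^2=\|A\|^2$.

\paragraph{Realizable data.}
Equation~\ref{eq:flow} implies $(1-\alpha)q(s)\le\gamma q'(s)\le q(s)$. The last term of Equation~\ref{eq:schur} thus lies between $\frac{\gamma(1-\alpha)}{n}\|A\|^2$ and $\frac\gamma n\|A\|^2$. We also have $\gamma\E_q[V'^2]\le\|V\|^2$. Taking expectations in
\begin{equation*}
(\varphi-\gamma V')^2=\gamma(\varphi-V')^2+(1-\gamma)(\varphi^2-\gamma V'^2)
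\end{equation*}
shows that the minimum is at least $(1-\gamma)\|A\|^2$. This proves Interval~\ref{eq:specgeneral}.

\paragraph{Stationary data.}
The last term of Equation~\ref{eq:schur} now equals $\frac{\gamma^2}{n}\|A\|^2$, and $\E_q[V'^2]=\|V\|^2$. Taking expectations in $(\varphi-\gamma V')^2=(\gamma\varphi-V')^2+(1-\gamma^2)(\varphi^2-V'^2)$ gives
\begin{equation}
\label{eq:square}
\E_q\big[(\varphi-\gamma V')^2\big]=\E_q\big[(\gamma\varphi-V')^2\big]+(1-\gamma^2)\|A\|^2 .
\end{equation}
This proves Interval~\ref{eq:specstationary}. \qed

\section{Proof for Theorem~\ref{thm:unstable}}
\label{app:unstable}
Under $q$, the state $s$ is uniform and the action is independent of it, with mean $\gamma$. Hence $s'=as$ is uniform and independent of $a$, and the data is stationary. The space $\mathcal{C}$ has the orthogonal basis
\begin{equation*}
A_1(s,a)=s(a-\gamma),\qquad A_2(s,a)=a-\gamma .
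\end{equation*}
For $A_1$ choose $V(s)=\gamma s$. Then $\varphi=A_1+V=s'$ and $\gamma\varphi=V'$. By Equations~\ref{eq:schur} and~\ref{eq:square}, the Rayleigh quotient of $A_1$ is the lower end of Interval~\ref{eq:specstationary}. The function $A_2$ is orthogonal to every function of $s$ and to every function of $s'$. The minimum in Equation~\ref{eq:schur} is thus attained at $V=0$, and the Rayleigh quotient of $A_2$ is the upper end. Both quotients are extremal, so $A_1$ and $A_2$ are eigenvectors of $S$ with these eigenvalues.

Write $\delta=y_1A_1+y_2A_2$ and $F=(F_1,F_2)$ in these coordinates. If $\gamma^2(1-1/n)>1/2$, then
\begin{equation*}
\lambda:=\frac{\partial F_1}{\partial y_1}(0,0)=1-\frac{1}{1-\gamma^2(1-1/n)}<-1 .
\end{equation*}
Exchanging the two states preserves the data and maps $(y_1,y_2)$ to $(-y_1,y_2)$. Since the critic is unique, $F$ commutes with this map, and so $F_1(0,y_2)=0$. By the mean value theorem there are $\lambda_0>1$ and a neighborhood of the origin on which $|F_1(y_1,y_2)|\ge\lambda_0|y_1|$. An orbit can therefore converge to the origin only if its first coordinate is exactly zero after finitely many steps.

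For each $i$, the first coordinate of the $i$-th iterate is a real-analytic function of the initial point in $\mathbb{R}^2$. It is not identically zero, because its derivative with respect to $y_1$ at the origin is $\lambda^i$. Its zero set thus has measure zero, and so does the union of these sets over $i$. The coordinates $(y_1,y_2)$ are a smooth reparameterization of the policy, so the first claim follows.

If $\gamma^2(1-1/n)<1/2$, then for any stationary data all eigenvalues of $S$ exceed $1/2$ by Theorem~\ref{thm:local}. The self-adjoint Jacobian $I-S^{-1}$ then has norm below one, and $F$ is a contraction near $0$. \qed

\section{Proof for Theorem~\ref{thm:half}}
\label{app:half}
\paragraph{Existence.}
Let $\mu=m(s,a,s')\pi(a'|s')$, and consider the directed graph on state-action pairs whose edges form the support of $\mu$. Every transition of $m$ can be followed by a return to its starting state, and every action can be chosen on arrival. Hence every edge lies on a directed cycle. On a sublevel set of the loss, the differences $Q'-Q$ along the edges are bounded above. They sum to zero along each cycle, so they are also bounded below. The loss depends continuously on the vector of these differences, which ranges over a linear subspace, and therefore attains its minimum $Z>0$.

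\paragraph{Contraction.}
Let $Q$ be a minimizer and define the probability distribution $\rho=\mu\exp(Q'-Q)/Z$. The first-order condition states that the marginals of $(s,a)$ and $(s',a')$ under $\rho$ agree. By construction, $\rho(a'|s,a,s')=\pi^+(a'|s')$. Since the two marginals agree, also $\rho(a|s)=\pi^+(a|s)$. Let $d^+$ be the marginal of $(s,a,s')$ under $\rho$. It is balanced and has finite divergence to $m$, so $m^\star$ exists and is unique by compactness and strict convexity. As $\E_\rho[Q'-Q]=0$, we have
\begin{equation}
\label{eq:logZ}
-\log Z=\KL(\rho\|\mu)\ge\KL(d^+\|m).
\end{equation}
The distribution $\rho^\star=m^\star(s,a,s')\pi^\star(a'|s')$ also has equal marginals of $(s,a)$ and $(s',a')$. Thus $\E_{\rho^\star}[Q'-Q]=0$, and
\begin{equation}
\label{eq:pyth}
\KL(\rho^\star\|\rho)=\KL(\rho^\star\|\mu)+\log Z=\KL(m^\star\|m)+D^\star(\pi)+\log Z .
\end{equation}
Now expand $\KL(\rho^\star\|\rho)$ by the chain rule in the order $s,a,s',a'$. The terms for $a$ and for $a'$ both equal $D^\star(\pi^+)$, and the other two are nonnegative. Hence $\KL(\rho^\star\|\rho)\ge2D^\star(\pi^+)$. Combining this with Equations~\ref{eq:logZ} and~\ref{eq:pyth} proves the first inequality. Its bracket is nonnegative by the definition of $m^\star$.

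\paragraph{Realizable data.}
By Equation~\ref{eq:flow}, the distribution $m$ in Equation~\ref{eq:m} is balanced. A finite Markov chain with a positive invariant distribution has no transient states, so the reachability assumption holds. We have $m^\star=m$, $\pi^\star=\piE$ and $D^\star=D$, and therefore $D(\pi^+)\le D(\pi)/2$.

\paragraph{Sharpness.}
With a single state and two actions, the first-order condition reads $\piE e^{-Q}\propto\pi e^{Q}$. Thus $\pi^+\propto\sqrt{\pi\piE}$ and
\begin{equation*}
D(\pi^+)=\tfrac12D(\pi)+\log\sum_a\sqrt{\pi(a)\piE(a)} .
\end{equation*}
As the probability of one action tends to zero, $D(\pi)$ tends to infinity while the last term stays bounded. Hence $D(\pi^+)/D(\pi)\to1/2$. \qed

\begin{thebibliography}{99}

\bibitem[Arenz and Neumann(2020)]{Arenz2020}
O.~Arenz and G.~Neumann.
Non-adversarial imitation learning and its connections to adversarial methods.
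arXiv:2008.03525, 2020.

\bibitem[Baird(1995)]{Baird1995}
L.~Baird.
Residual algorithms: Reinforcement learning with function approximation.
In \emph{International Conference on Machine Learning}, 1995.

\bibitem[Bas-Serrano et~al.(2021)]{BasSerrano2021}
J.~Bas-Serrano, S.~Curi, A.~Krause, and G.~Neu.
Logistic Q-learning.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2021. arXiv:2010.11151.

\bibitem[Chang et~al.(2024)]{Chang2024}
J.~D. Chang, D.~Sreenivas, Y.~Huang, K.~Brantley, and W.~Sun.
Adversarial imitation learning via boosting.
In \emph{International Conference on Learning Representations}, 2024. arXiv:2404.08513.

\bibitem[Csisz\'ar(1975)]{Csiszar1975}
I.~Csisz\'ar.
I-divergence geometry of probability distributions and minimization problems.
\emph{The Annals of Probability}, 3(1):146--158, 1975.

\bibitem[Csisz\'ar and Tusn\'ady(1984)]{Csiszar1984}
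I.~Csisz\'ar and G.~Tusn\'ady.
Information geometry and alternating minimization procedures.
\emph{Statistics and Decisions}, Supplement 1:205--237, 1984.

\bibitem[Dai et~al.(2018)]{Dai2018}
B.~Dai, A.~Shaw, L.~Li, L.~Xiao, N.~He, Z.~Liu, J.~Chen, and L.~Song.
SBEED: Convergent reinforcement learning with nonlinear function approximation.
In \emph{International Conference on Machine Learning}, 2018. arXiv:1712.10285.

\bibitem[Eaves et~al.(1985)]{Eaves1985}
B.~C. Eaves, A.~J. Hoffman, U.~G. Rothblum, and H.~Schneider.
Line-sum-symmetric scalings of square nonnegative matrices.
\emph{Mathematical Programming Studies}, 25:124--141, 1985.

\bibitem[Kostrikov et~al.(2020)]{Kostrikov2020}
I.~Kostrikov, O.~Nachum, and J.~Tompson.
Imitation learning via off-policy distribution matching.
In \emph{International Conference on Learning Representations}, 2020. arXiv:1912.05032.

\bibitem[Li et~al.(2022)]{Li2022}
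Z.~Li, T.~Xu, Y.~Yu, and Z.-Q. Luo.
Rethinking ValueDice: Does it really improve performance?
\emph{ICLR Blog Track}, 2022. arXiv:2202.02468.

\bibitem[Nachum et~al.(2019)]{Nachum2019}
O.~Nachum, Y.~Chow, B.~Dai, and L.~Li.
DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1906.04733.

\bibitem[Sun et~al.(2021)]{Sun2021}
M.~Sun, A.~Mahajan, K.~Hofmann, and S.~Whiteson.
SoftDICE for imitation learning: Rethinking off-policy distribution matching.
arXiv:2106.03155, 2021.

\bibitem[Viano et~al.(2022)]{Viano2022}
L.~Viano, A.~Kamoutsi, G.~Neu, I.~Krawczuk, and V.~Cevher.
Proximal point imitation learning.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2209.10968.

\end{thebibliography}

\end{document}
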